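# A Short Proof of the Regret Bound for Contextual Decision Making with Infinite-Dimensional Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Ai, Bates and Simchi-Levi (2025) study contextual decisions whose utility is a Lipschitz functional of an unknown cumulative distribution function (CDF). Their main theorem bounds the regret by $\tilde{\mathcal O}\big(T^{\frac{3\gamma+2}{2(\gamma+2)}}\big)$, where $\gamma$ measures the eigendecay of an integral operator. We give a short, self-contained proof for the same regression oracle and the same sampling rule, with a correction to the exploration parameter that we show to be necessary. One Gaussian average bounds the out-of-sample error of the oracle, and one scalar recursion converts that error into regret. The proof uses no fixed-design bound, determinant, chaining, matrix concentration or external bandit theorem. It also drops two of the original assumptions and, with less exploration, gives the smaller exponent $\frac{2\gamma+1}{2\gamma+2}$.

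## 1 Introduction

A clinician choosing a treatment, or a platform choosing an offer, often cares about more than the mean outcome. Hu et al. (2025) handle such objectives together. They model the CDF of the outcome as a mixture of a continuum of known CDFs, estimate the mixing density by spectral truncation, and choose actions by inverse gap weighting. Their main theorem states that $\mathcal O(\log T)$ regression calls suffice, with probability at least $1-\delta$, for regret at most

$$
\tilde C\,\big((\sqrt{s_0}+M)\vee 1\big)\;\mathcal O\Big(\log\big(\tfrac{\log T}{\delta}\big)\Big(\sqrt T+T^{\frac{3\gamma+2}{2(\gamma+2)}}\Big)\Big). \tag{1}
$$

Here $\gamma$ and $s_0$ describe the eigendecay, $M$ bounds the norm of the density, and $\tilde C=\tilde C(K,L,L_0,A,d,\eta)$ depends on the other parameters of Section 2.

Their argument has four stages. A self-normalized martingale bounds the error at the observed points. A minimax theorem controls the resulting log-determinant. Rademacher complexity and Dudley's integral carry the bound to new points. Finally, a theorem of Simchi-Levi and Xu (2022) turns estimation error into regret. This suggests a question.

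> *Can the out-of-sample error of the oracle be bounded in one stage, and the regret deduced from it by hand?*

We show that both are possible. Section 2 describes the model, Section 3 the oracle and its error bound, and Section 4 the algorithm and its regret. The complete proof of (1) is in Appendices B–D. Comments on details of Hu et al. refer to their arXiv version of January 2025.

### 1.1 Related Works

We know of no earlier proof of (1) other than the original. Three lines of work bear on ours.

**Contextual Bandits.** Inverse gap weighting goes back to Abe and Long (1999). Foster and Rakhlin (2020) analyzed it with online regression, and Simchi-Levi and Xu (2022) with offline regression. The latter, following Agarwal et al. (2014), compare true and estimated regret by induction over epochs, uniformly over policies. Qin and Zhang (2026) make this comparison separately for each context, in a more general framework. Our Lemma 3 shares their per-context viewpoint, and reduces the comparison to one number that contracts from each epoch to the next.

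**Functional Regression.** The linear model for contextual CDFs is due to Zhang et al. (2022). They and Hu et al. control the noise by self-normalized bounds in the manner of Abbasi-Yadkori et al. (2011). We apply Hoeffding's lemma to the noise as Hu et al. do. Our estimation rate $n^{-1/(\gamma+1)}$ is the familiar one for kernel ridge regression (Caponnetto and De Vito, 2007). Mourtada and Rosasco (2022) give an elementary analysis of ridge regression in expectation. Here the estimator is different, and exponential tails are needed.

**Gaussian Smoothing.** Averaging an exponential moment over a Gaussian parameter and then shifting its mean is the PAC-Bayesian method of Langford and Shawe-Taylor (2002) and Audibert and Catoni (2011). The closest form is Proposition 3.1 of Oliveira (2016, arXiv numbering), which he applies to the lower tail of a sample covariance matrix. We reprove the one-line case that we need. Mourtada (2022) applies the method to Laplace transforms of quadratic forms, and distribution-dependent priors are developed by Catoni (2007). What we add is a choice of exponent that treats the noise, the random design and the data-dependent truncation at once.

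### 1.2 Our Contributions

**One Gaussian average: The oracle inequality.** Theorem 2 replaces the first three stages of the original argument. Its only concentration tool is Hoeffding's lemma for a bounded real random variable.

**One scalar recursion: From estimation to regret.** Lemma 3 replaces the fourth stage. It is deterministic, holds for arbitrary exploration parameters, and follows from the AM–GM inequality.

**A stronger conclusion: Fewer assumptions and a smaller exponent.** We need neither Lipschitz continuity of the basis nor a lower bound on its kernel. The same proof gives regret of order $T^{\frac{2\gamma+1}{2\gamma+2}}$. At $\gamma=1$ this is $T^{3/4}$ in place of $T^{5/6}$.

**Notation.** Unmarked norms are $L^2$ norms for functions and operator norms for operators. For a positive operator $U$, let $\|u\|_U^2=\langle u,Uu\rangle$. If $U$ is compact, $\lambda_i(U)$ is its $i$th largest eigenvalue. We write $\mathbb I_y(s)=\mathbf 1\{y\le s\}$. In our upper bounds, $\mathcal O(\cdot)$ hides only absolute constants.

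## 2 Model Setup and Operator Eigendecay

### 2.1 Model Setup

**Functional Regression Model.** Let $z=(x,a)$ denote a context $x$ together with one of $K$ actions $a$. Outcomes lie in a bounded Borel set $S\subset\mathbb R$ with a probability measure $\mu$. Let $\Omega\subset\mathbb R^d$ be compact with Lebesgue measure $\nu(\Omega)=1$, and put $H=L^2(\Omega,\nu)$. A jointly measurable family of CDFs $s\mapsto\phi(z,w,s)$, $w\in\Omega$, is known. Define $\Phi_z:H\to L^2(S,\mu)$ and $\mathcal C\subset H$ by

$$
(\Phi_z\theta)(s)=\int_\Omega\theta(w)\phi(z,w,s)\,d\nu(w),\qquad
\mathcal C=\Big\{\theta\ge0:\ \int\theta\,d\nu=1,\ \|\theta\|\le M\Big\}.
$$

**Assumption 1.** There is a $\theta^*\in\mathcal C$ such that, for every $z$, the outcome at $z$ has CDF $\Phi_z\theta^*$.

For $\theta\in\mathcal C$ the function $\Phi_z\theta$ takes values in $[0,1]$. Hence

$$
\|\Phi_z(\theta-\theta^*)\|\le1\quad\text{and}\quad\|\theta-\theta^*\|\le2M\qquad(\theta\in\mathcal C). \tag{2}
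$$

**Decision-Making Model.** The contexts $x_1,x_2,\dots$ are i.i.d. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes one fresh outcome $y_t$ at $(x_t,a_t)$. The utility is $f^*(z)=\mathcal T(\Phi_z\theta^*)$ for a known functional $\mathcal T$.

**Assumption 2.** The functional $\mathcal T$ is $L$-Lipschitz on $L^2(S,\mu)$.

The gap $\Delta(x,a)=\max_{a'}f^*(x,a')-f^*(x,a)$ therefore lies in $[0,L]$. Put

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Delta(x_t,a_t),\qquad
\overline{\mathrm{Reg}}(T)=\sum_{t=1}^T\mathbb E\big[\Delta(x_t,a_t)\mid\text{rounds before }t\big].
$$

Hu et al. state (1) as a high-probability bound on the expected regret. To cover each reading of that phrase, we say that *the regret is at most $b$* when $\mathbb E\,\mathrm{Reg}(T)\le b$ and, with probability at least $1-\delta$, both $\mathrm{Reg}(T)\le b$ and $\overline{\mathrm{Reg}}(T)\le b$.

### 2.2 Operator Eigendecay

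The positive operator $\mathcal L^z=\Phi_z^*\Phi_z$ has kernel $\int\phi(z,w,s)\phi(z,w',s)\,d\mu(s)$, and

$$
\operatorname{tr}\mathcal L^z=\iint\phi(z,w,s)^2\,d\mu(s)\,d\nu(w)\le1. \tag{3}
$$

**Assumption 3.** The set of all operators $\mathcal L^z$ is convex. For some $\gamma\in(0,1]$ there are numbers $\tau_i$ with $\sum_i\tau_i^\gamma\le s_0$ such that $\lambda_i(\mathcal L^z)\le\tau_i$ for all $i$ and $z$.

This assumption is used only through the following consequence.

**Lemma 1.** *For any distribution of $z$, the operator $\Sigma=\mathbb E\,\mathcal L^z$ satisfies $\sum_i\lambda_i(\Sigma)^\gamma\le s_0$.*

Hu et al. assume all of the above. They also assume that $\phi$ is $L_0$-Lipschitz in $w$ and that the kernel is at least $\eta>0$, and they use a covering constant $A$ of $\Omega\times\Omega$. These three parameters appear below only because their exploration parameter contains them.

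## 3 Functional Regression and Oracle Inequality

### 3.1 Functional Regression

We recall the oracle of Hu et al. Given data $(z_j,y_j)_{j=1}^n$, let $U=\sum_j\mathcal L^{z_j}$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $U$ whose eigenvalues are at least $n\varepsilon$, where $\varepsilon=n^{-2/(\gamma+2)}$. (This is the value in their text and theorems. Their pseudocode misprints the exponent.) Let $\hat U^\dagger$ be the pseudo-inverse of the finite-rank operator $PU$. The oracle computes

$$
\theta_{\mathcal D}=\hat U^\dagger\sum_{j=1}^n\Phi_{z_j}^*\mathbb I_{y_j}
\qquad\text{and returns}\qquad
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\mathcal C}\|\theta-\theta_{\mathcal D}\|_U. \tag{4}
$$

A minimizer exists because the objective is continuous and convex, and $\mathcal C$ is closed, bounded and convex. Any measurable choice is allowed.

### 3.2 Oracle Inequality

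Suppose the pairs $(z_j,y_j)$ are i.i.d., with $y_j$ an outcome at $z_j$. Let $\Sigma=\mathbb E\,\mathcal L^{z_1}$. Then $\|\hat\theta-\theta^*\|_\Sigma^2=\mathbb E_z\|\Phi_z\hat\theta-\Phi_z\theta^*\|^2$ is the mean squared error of the estimated CDF at a fresh point $z$.

**Theorem 2.** *Under Assumptions 1 and 3, for every $n\ge1$,*

$$
\mathbb E\exp\Big(\frac n{24}\|\hat\theta-\theta^*\|_\Sigma^2\Big)\le\exp\Big(6(s_0+M^2)\,n^{\frac\gamma{\gamma+1}}\Big).
$$

The idea is that $\hat\theta-\theta^*$ nearly maximizes a random quadratic function over $\mathcal C-\theta^*$. At each fixed point, the exponential moment of this function decays with the out-of-sample error. A Gaussian average extends that information to all points at once.

This route also avoids a gap in the original passage to random design. That passage deduces an inequality between two quadratic forms from a pointwise inequality between their kernels. The deduction is valid for functions of one sign, whereas $\hat\theta-\theta^*$ has integral zero.

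## 4 Algorithm

Epoch $m$ ends at round $2^m$. Its length is $n_1=2$ for $m=1$, and $n_m=2^{m-1}$ for $m\ge2$.

**Algorithm 1** (Hu et al., 2025, after Simchi-Levi and Xu, 2022). Fix exploration parameters $\varsigma_m>0$ and any $\hat\theta_1\in\mathcal C$. In epoch $m=1,2,\dots$:

1. If $m\ge2$, obtain $\hat\theta_m$ by applying (4) to the data of epoch $m-1$.
2. Set $\hat f_m(z)=\mathcal T(\Phi_z\hat\theta_m)$. Let $\hat a_m(x)$ maximize $\hat f_m(x,\cdot)$, and put $\hat\Delta_m(x,a)=\hat f_m(x,\hat a_m(x))-\hat f_m(x,a)$.
3. In each round of the epoch, draw $a_t\sim p_m(\cdot\mid x_t)$, where
$$
p_m(a\mid x)=\frac1{K+\varsigma_m\hat\Delta_m(x,a)}\qquad\text{for }a\ne\hat a_m(x),
$$
and $\hat a_m(x)$ receives the remaining probability.

Round $T$ lies in epoch $J=\lceil\log_2T\rceil$, so the first $T$ rounds use $J-1$ oracle calls. Define the regret per round in epoch $m$, and the error of the estimate fitted to that epoch, by

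$$
r_m=\mathbb E_x\sum_ap_m(a\mid x)\Delta(x,a),\qquad
V_m=\mathbb E_x\sum_ap_m(a\mid x)\big(\hat f_{m+1}(x,a)-f^*(x,a)\big)^2.
$$

Here $\mathbb E_x$ averages over a fresh context only.

**Lemma 3.** *Under Assumptions 1 and 2, every run of Algorithm 1 satisfies, for all $J\ge2$,*

$$
\sum_{m=1}^Jn_mr_m\le18L+\sum_{m=2}^Jn_m\Big(\frac{4K}{\varsigma_m}+32\,\varsigma_mV_m\Big).
$$

Theorem 2 bounds $V_m$, so it remains to balance the two terms. Fix $\delta\in(0,1)$ and let $\ell_m=\log(2m^2/\delta)$.

**Theorem 4.** *Let Assumptions 1–3 hold. Take $\varsigma_1=1$ and, for $m\ge2$,*

$$
\varsigma_m=\frac12\sqrt{\frac{Kn_{m-1}}{\mathsf{Est}_m}}, \tag{5}
$$

*where $(\mathsf{Est}_m)$ is any deterministic nondecreasing sequence with*

$$
\mathsf{Est}_m\ge L^2\Big((s_0+M^2)\,n_{m-1}^{\frac\gamma{\gamma+1}}+\ell_m\Big). \tag{6}
$$

*Then for every $T\ge4$ the regret of Algorithm 1 is at most $\mathcal O\big(\sqrt{KT\,\mathsf{Est}_J}\big)$, where $J=\lceil\log_2T\rceil$.*

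The sequence used by Hu et al. is

$$
\mathsf{Est}_m=L^2C_m\Big(2\sqrt{\ell_m}+\big(2\sqrt{s_0\kappa_m}+M\big)n_{m-1}^{\frac\gamma{\gamma+2}}\Big)^2,\qquad
C_m=1+\frac{48\sqrt{d\log(2L_0A)}+2\sqrt{\ell_m}}\eta, \tag{7}
$$

with $\kappa_m=\log(1+n_{m-1})$. Their theorem now follows by substitution.

**Corollary 5 (the main theorem of Hu et al.).** *With (5), (7) and $\kappa_m=1$, the regret is at most (1) for every $T\ge4$. With $\kappa_m=\log(1+n_{m-1})$, the same bound holds with $s_0\log(1+T)$ in place of $s_0$. In both cases one may instead set $C_m=1$, and then $\tilde C=L\sqrt K$.*

**Remark (the exploration parameter).** The tuning that yields (1) differs from the printed one in two places. First, the printed $\varsigma_m$ lacks the factor $n_{m-1}$ in (5), which can make the regret linear. Second, keeping $\kappa_m=\log(1+n_{m-1})$ costs a factor $\sqrt{\log T}$. This factor is harmless in the $\tilde{\mathcal O}$ statement but is absent from (1). Appendix E shows that (1) is false unless both changes are made.

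Taking equality in (6) gives a better rate with the same oracle.

**Corollary 6.** *With (5) and equality in (6), the regret is at most*

$$
\mathcal O\Big(L\sqrt K\Big((\sqrt{s_0}+M)\,T^{\frac{2\gamma+1}{2\gamma+2}}+\sqrt{T\log\big(\tfrac{\log T}\delta\big)}\Big)\Big)
$$

*for every $T\ge4$. With $\gamma=s_0=1$, this holds without Assumption 3.*

## 5 Conclusion and Discussion

The regret bound rests on an exponential moment bound for the oracle and a contraction across epochs. Eigendecay enters once, in the bound on a trace. Two questions are not addressed here.

**Lower bounds.** We do not prove that the exponent in Corollary 6 is optimal for mixtures of CDFs.

**Unknown eigendecay.** The proof of Theorem 2 works for any truncation level $0<n\varepsilon\le n^{\gamma/(\gamma+1)}$, so the oracle could use $n\varepsilon=1$ without knowing $\gamma$. The exploration parameter still depends on $\gamma$ and $s_0$, and it would be useful to know the cost of removing that dependence.

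## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics* 39, 2011.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 1967.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 2007.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

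W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

H. Hu, R. Ai, S. Bates and D. Simchi-Levi. Contextual online decision making with infinite-dimensional functional regression. *ICML*, PMLR 267, 2025. arXiv:2501.18359.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50, 2022. arXiv:1912.10754.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 2016. arXiv:1312.2903.

H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

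D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47, 2022.

Q. Zhang, A. Makur and K. Azizzadenesheli. Functional linear regression of cumulative distribution functions. arXiv:2205.14545, 2022.

## A Useful Math Theorems

Besides the spectral theorem and basic facts of integration, we use three classical inequalities.

* **Hoeffding's lemma** (Hoeffding, 1963). If $X$ is centered and lies in an interval of length $c$, then $\mathbb Ee^{2X}\le e^{c^2/2}$.
* **Azuma's inequality** (Azuma, 1967). A sum of $T$ martingale differences bounded in absolute value by $L$ exceeds $L\sqrt{2T\log(1/\delta)}$ with probability at most $\delta$.
* **Weyl's inequality.** Positive compact operators satisfy $|\lambda_i(U)-\lambda_i(U')|\le\|U-U'\|$.

## B Proofs in Section 2

**Proof of Lemma 1.** By (3), each $\mathcal L^z$ has Hilbert–Schmidt norm at most $1$. The average of $N$ independent copies of $\mathcal L^z$ thus has mean squared Hilbert–Schmidt distance at most $1/N$ from $\Sigma$. So $\Sigma$ is a norm limit of finite averages. By convexity each average is itself some $\mathcal L^{z}$, and Weyl's inequality gives $\lambda_i(\Sigma)\le\tau_i$. ∎

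## C Proofs in Section 3

**Proof of Theorem 2.** Put $v=\hat\theta-\theta^*$ and $\alpha=n^{\gamma/(\gamma+1)}$. Then $\alpha\ge\max(1,n\varepsilon)$ and $(n/\alpha)^\gamma=\alpha$. For $u\in H$ define

$$
W=\sum_{j=1}^n\Phi_{z_j}^*\big(\mathbb I_{y_j}-\Phi_{z_j}\theta^*\big),\qquad
G(u)=2\langle u,PW\rangle-\|u\|_U^2,\qquad
\rho(u)=\mathbb E_z\big[1-e^{-\|\Phi_zu\|^2/2}\big].
$$

*Step 1: the estimator.* By (4), $U\theta_{\mathcal D}=P(U\theta^*+W)$ and $\|\hat\theta-\theta_{\mathcal D}\|_U^2\le\|\theta^*-\theta_{\mathcal D}\|_U^2$. Expanding the latter gives

$$
\|v\|_U^2\le2\langle v,U\theta_{\mathcal D}-U\theta^*\rangle=2\langle v,PW\rangle-2\langle v,(I-P)U\theta^*\rangle.
$$

Since $\|(I-P)U\|\le n\varepsilon\le\alpha$ and $\|v\|\le2M$, this says that

$$
G(v)\ge-4\alpha M^2. \tag{8}
$$

*Step 2: a fixed point.* Fix $u\in H$ and condition on $z_1,\dots,z_n$. This fixes $U$, $P$ and the functions $q_j=\Phi_{z_j}Pu$. Then

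$$
\langle u,PW\rangle=\sum_j\langle q_j,\mathbb I_{y_j}-\Phi_{z_j}\theta^*\rangle
$$

is a sum of independent centered terms. As $0\le\mathbb I_{y_j}\le1$, the $j$th term lies in an interval of length $\int|q_j|\,d\mu\le\|q_j\|$. Also $\sum_j\|q_j\|^2=\|Pu\|_U^2\le\|u\|_U^2$, because $P$ is a spectral projection of $U$. Apply Hoeffding's lemma and then average over the independent $z_j$:

$$
\mathbb Ee^{G(u)}\le\mathbb Ee^{-\|u\|_U^2/2}=(1-\rho(u))^n\le e^{-n\rho(u)}. \tag{9}
$$

*Step 3: all points.* Let $\Lambda=\alpha I+\frac n6\Sigma$ and $R=\operatorname{tr}(U\Lambda^{-1})$. Choose an orthonormal basis of $H$ consisting of eigenvectors of $\Sigma$, and let $H_k$ be the span of the first $k$ of them. Let $g$ be a centered Gaussian vector in $H_k$ with covariance $\Lambda^{-1}|_{H_k}$, independent of the data. Put

$$
Z_k=\mathbb E_g\,e^{G(g)+n\rho(g)},\qquad Z=\liminf_{k\to\infty}Z_k.
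$$

By (9), Tonelli's theorem and Fatou's lemma, $\mathbb EZ\le1$.

Now fix the data and any $u\in H_k$. Substituting $u+g$ for $g$ in $Z_k$ multiplies the Gaussian density by $\exp(-\langle u,\Lambda g\rangle-\frac12\|u\|_\Lambda^2)$. Jensen's inequality therefore gives

$$
\log Z_k\ge\mathbb E_gG(u+g)+n\,\mathbb E_g\rho(u+g)-\tfrac12\|u\|_\Lambda^2.
$$

The first term equals $G(u)-\mathbb E_g\|g\|_U^2\ge G(u)-R$. For the second, one of the two norms $\|\Phi_z(u\pm g)\|$ is at least $\|\Phi_zu\|$. Hence $\rho(u+g)+\rho(u-g)\ge\rho(u)$, and $\mathbb E_g\rho(u+g)\ge\rho(u)/2$ by symmetry. Letting $k\to\infty$ with $u$ fixed, we get

$$
G(u)+\tfrac n2\rho(u)-\tfrac12\|u\|_\Lambda^2\le R+\log Z. \tag{10}
$$

The left side is continuous in $u$ and $\bigcup_kH_k$ is dense. So (10) holds for every realization of the data and every $u\in H$, in particular for $u=v$.

Since $1-e^{-t/2}\ge t/3$ on $[0,1]$, (2) gives $\frac n2\rho(v)\ge\frac n6\|v\|_\Sigma^2$. It also gives $\frac12\|v\|_\Lambda^2\le2\alpha M^2+\frac n{12}\|v\|_\Sigma^2$. Together with (8) and (10),

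$$
\frac n{12}\|v\|_\Sigma^2\le6\alpha M^2+R+\log Z. \tag{11}
$$

*Step 4: the trace.* Write $\sigma_i=\lambda_i(\Sigma)$. By Lemma 1 and $\min(1,t)\le t^\gamma$,

$$
\mathbb ER=\sum_i\frac{n\sigma_i}{\alpha+n\sigma_i/6}\le6\sum_i\min\Big(1,\frac{n\sigma_i}\alpha\Big)\le6s_0\Big(\frac n\alpha\Big)^\gamma=6s_0\alpha.
$$

The variable $R$ is the sum of the independent terms $\operatorname{tr}(\mathcal L^{z_j}\Lambda^{-1})$, which lie in $[0,1]$ by (3) and $\alpha\ge1$. As $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^R\le e^{2\mathbb ER}$. Halve (11), exponentiate, and apply the Cauchy–Schwarz inequality:

$$
\mathbb Ee^{n\|v\|_\Sigma^2/24}\le e^{3\alpha M^2}\big(\mathbb Ee^R\cdot\mathbb EZ\big)^{1/2}\le e^{(3M^2+6s_0)\alpha}.\qquad∎
$$

## D Proofs in Section 4

**Proof of Lemma 3.** Fix a context and omit it from the notation. Let $h_m=\hat f_m-f^*$ and

$$
B_m=\max_a\Big(|h_m(a)|-\tfrac12\Delta(a)\Big).
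$$

Evaluating at an optimal action shows $B_m\ge0$, and (2) shows $B_m\le L$. Every action has $\hat f_m(a)\le f^*(a)+\frac12\Delta(a)+B_m\le\max f^*+B_m$, and an optimal action has $\hat f_m(a)\ge\max f^*-B_m$. So $|\max\hat f_m-\max f^*|\le B_m$, and therefore

$$
|\hat\Delta_m(a)-\Delta(a)|\le\tfrac12\Delta(a)+2B_m. \tag{12}
$$

The greedy action has probability at least $1/K$, so the definition of $p_m$ gives

$$
\sum_ap_m(a)\hat\Delta_m(a)\le\frac K{\varsigma_m}
\qquad\text{and}\qquad
\frac1{p_m(a)}\le K+\varsigma_m\hat\Delta_m(a)\quad\text{for all }a. \tag{13}
$$

Write $\bar B_m=\mathbb E_xB_m$. By (12), $\Delta\le2\hat\Delta_m+4B_m$, so the first part of (13) yields

$$
r_m\le\frac{2K}{\varsigma_m}+4\bar B_m. \tag{14}
$$

By AM–GM, the second part of (13), and (12), every action satisfies

$$
\begin{aligned}
|h_{m+1}(a)|&\le\frac1{8\varsigma_mp_m(a)}+2\varsigma_mp_m(a)h_{m+1}(a)^2\\
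&\le\frac K{8\varsigma_m}+\frac3{16}\Delta(a)+\frac14B_m+2\varsigma_m\sum_{a'}p_m(a')h_{m+1}(a')^2.
\end{aligned}
$$

Subtract $\Delta(a)/2$, maximize over $a$, and average over the context. This gives the contraction

$$
\bar B_{m+1}\le\frac14\bar B_m+\frac K{8\varsigma_m}+2\varsigma_mV_m.
$$

Multiply by $n_{m+1}=2n_m$ and sum over $2\le m<J$. Since $n_2\bar B_2\le2L$, the sum $\Gamma=\sum_{m=2}^Jn_m\bar B_m$ satisfies

$$
\Gamma\le2L+\frac\Gamma2+\sum_{m=2}^Jn_m\Big(\frac K{4\varsigma_m}+4\varsigma_mV_m\Big).
$$

Thus $4\Gamma\le16L+\sum_{m=2}^Jn_m(2K/\varsigma_m+32\varsigma_mV_m)$. Combine this with (14) and $n_1r_1\le2L$. ∎

**Proof of Theorem 4.** The algorithm does not depend on $T$, so we may let it run past epoch $J$. Given the earlier epochs, $p_m$ is fixed and the $n_m$ observations of epoch $m$ are i.i.d. For the corresponding $\Sigma$, Assumption 2 gives $V_m\le L^2\|\hat\theta_{m+1}-\theta^*\|_\Sigma^2$. Let $m\ge2$. By Theorem 2 and Markov's inequality, with probability at least $1-\delta/(2m^2)$,

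$$
n_mV_m\le24L^2\Big(6(s_0+M^2)n_m^{\frac\gamma{\gamma+1}}+\ell_m\Big)\le288\,\mathsf{Est}_m. \tag{15}
$$

The last step uses $n_m\le2n_{m-1}$ and (6). With probability at least $1-\delta/2$, (15) holds for all $m\ge2$. On that event, Lemma 3 and (5) give

$$
\overline{\mathrm{Reg}}(T)\le\sum_{m=1}^Jn_mr_m\le18L+\mathcal O\Big(\sum_{m=2}^J\sqrt{Kn_{m-1}\mathsf{Est}_m}\Big)=\mathcal O\big(\sqrt{KT\,\mathsf{Est}_J}\big).
$$

Here we used monotonicity of $\mathsf{Est}_m$, the geometric sum $\sum_{m=2}^J\sqrt{n_{m-1}}=\mathcal O(\sqrt T)$, and $\mathsf{Est}_J\ge L^2\ell_J\ge L^2$.

By Azuma's inequality, outside a further event of probability at most $\delta/2$,

$$
\mathrm{Reg}(T)-\overline{\mathrm{Reg}}(T)\le L\sqrt{2T\log(2/\delta)}\le\sqrt{2T\,\mathsf{Est}_J}.
$$

Finally, Jensen's inequality in place of Markov's gives $\mathbb E[n_mV_m]\le288\,\mathsf{Est}_m$. Taking expectations in Lemma 3 then bounds $\mathbb E\,\mathrm{Reg}(T)=\mathbb E\,\overline{\mathrm{Reg}}(T)$ in the same way. ∎

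**Proof of Corollaries 5 and 6.** For $T\ge4$ we have $n_{J-1}\le T$ and $1\le\ell_J=\mathcal O\big(\log(\frac{\log T}\delta)\big)$.

Each version of (7) is nondecreasing. Each satisfies (6), because $C_m\ge1$, $\kappa_m\ge1$ and $\frac{2\gamma}{\gamma+2}\ge\frac\gamma{\gamma+1}$. Also $C_J\le C'\ell_J$, where $C'=1+\big(48\sqrt{d\log(2L_0A)}+2\big)/\eta$, or $C'=1$ if $C_m=1$. So Theorem 4 bounds the regret by

$$
L\sqrt{KC'}\;\mathcal O\Big(\ell_J\sqrt T+\sqrt{\ell_J}\,\big(\sqrt{s_0\kappa_J}+M\big)\,T^{\frac12+\frac\gamma{\gamma+2}}\Big).
$$

Since $\frac12+\frac\gamma{\gamma+2}=\frac{3\gamma+2}{2(\gamma+2)}$, this proves Corollary 5 with $\tilde C=L\sqrt{KC'}$.

For Corollary 6, substitute the right side of (6) into Theorem 4. When $\gamma=s_0=1$, the conclusion of Lemma 1 reads $\operatorname{tr}\Sigma\le1$, which follows from (3) alone. ∎

## E Auxiliary Results

This example justifies the remark in Section 4. It is not used in the proofs.

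Take one context, two actions, $S=\Omega=[0,1]$ with Lebesgue measure, and the mean $\mathcal T(F)=1-\int_0^1F$. Let $\phi$ not depend on $w$. For the first action it is the CDF of a fair coin on $\{0,1\}$, and for the second it is the CDF of the constant $3/4$. Both kernels equal $1/4$ identically, so the set of operators $\mathcal L^z$ is a single operator of rank one. All assumptions of Hu et al. therefore hold, for every $\gamma$.

Every $\theta\in\mathcal C$ gives the true CDFs, so $\hat f_m=f^*$. In each round of epoch $m$ the algorithm independently plays the first action, whose gap is $1/4$, with probability $1/(2+\varsigma_m/4)$. Hence $r_m=1/(8+\varsigma_m)$. Fix all parameters and let $T=2^J\to\infty$.

* Without the factor $n_{m-1}$ in (5), $\varsigma_m\to0$, and $\mathbb E\,\mathrm{Reg}(T)$ grows linearly.
* With that factor and $\kappa_m=\log(1+n_{m-1})$, the parameter $\varsigma_J$ is at most a constant times $T^{\frac12-\frac\gamma{\gamma+2}}/\sqrt{\log T}$. The last epoch alone then contributes at least a constant times $T^{\frac{3\gamma+2}{2(\gamma+2)}}\sqrt{\log T}$.

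Both lower bounds grow faster than (1). The same is true of $\mathrm{Reg}(T)$ with probability tending to one, by Chebyshev's inequality, since its variance is at most its mean.
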